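# HOW MANY STEPS DOES ADDITIVE REGRESSION NEED UNDER LOCAL PRIVACY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wong (2003) use two steps to estimate an additive component at its one-dimensional rate. Under local differential privacy a step is a round of questions to new individuals, and one can ask how many steps *any* estimator needs. We study this at a fixed privacy level and up to logarithmic factors. The design density is unknown, continuous, and bounded away from zero and infinity. The components lie in Besov balls with $p\ge2$ and smoothness above $1/p$. If all components have smoothness $s$, the minimax risk with $r$ steps is $n^{-s/(s+1)}+n^{-2rs/(2r+1)}$, so exactly $\lceil 1/(2s)\rceil$ steps are needed. If the component of interest has smoothness $s$ and the others have smoothness $t$, with $1\le t\le s$, one step suffices if and only if $s\le 2t$, and two steps suffice whenever $t\ge3/2$. With at least three covariates the value $3/2$ cannot be lowered, and we determine the number of steps within a constant factor. For $t=1$ it grows linearly in $s$.

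*Key words and phrases.* Additive regression, Besov space, interactivity, local differential privacy, optimal convergence rate, two-step estimation.

## 1. Introduction

Consider $n$ independent observations from the additive model

$$Y=g(\mathbf X)+\sigma(\mathbf X)e,\qquad g(x)=\mu+g_1(x_1)+\cdots+g_d(x_d),\qquad Eg_j(X_j)=0, \tag{1.1}$$

where $\mathbf X$ takes values in $[0,1]^d$ and $d\ge2$ is fixed. Stone (1985) showed that equally smooth components can be estimated at the one-dimensional rate. Fan and Zhang (1999), working with varying coefficients, observed that a one-step smoother can miss this rate when the smoothness differs between components. Zhang and Wong (2003) therefore built a two-step wavelet estimator for (1.1). Related results were obtained by Horowitz, Klemelä and Mammen (2006), Wahl (2014) and van de Geer and Muro (2015).

The failure of one-step methods in this literature concerns particular smoothers. It cannot concern all estimators, because any number of computations on a stored sample can be written as a single formula. The situation changes when each individual releases only one randomized message, as under local differential privacy. A later step can use the results of an earlier one only by putting new questions to new individuals. The number of steps is then a property of the experiment. We ask how many are needed to reach the one-dimensional rate.

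Under local privacy that rate is $n^{-s/(s+1)}$ in squared loss, and in one dimension a single step attains it up to logarithms. See Duchi, Jordan and Wainwright (2018) and Butucea, Dubois, Kroll and Saumard (2020) for densities, and Berrett, Györfi and Walk (2021), Györfi and Kroll (2022) and Cai, Chakraborty and Vuursteen (2024) for private regression.

Interaction is known to help in other problems [Kasiviswanathan et al. (2011); see also Smith, Thakurta and Upadhyay (2017)]. The closest statistical results are those of Butucea, Rohde and Steinberger (2023) on a quadratic functional and of Acharya, Canonne, Sun and Tyagi (2022) on sparse means. They separate noninteractive from interactive protocols. Joseph, Mao and Roth (2020) separate $r$ from $r+1$ rounds for every $r$, using the discrete problem of pointer chasing. We know of no nonparametric estimation problem whose minimax exponent has been found for every number of steps and changes more than once.

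Under the conditions of Section 4, and up to logarithmic factors, we prove the following.

1. For equally smooth components, the minimax risk with $r$ steps is $n^{-s/(s+1)}+n^{-2rs/(2r+1)}$. Each further step improves the exponent until $r\ge1/(2s)$.
2. Let $g_1$ have smoothness $s$ and the others smoothness $t$, with $1\le t\le s$. If $s>2t$, every one-step estimator misses the one-dimensional rate. If $t\ge3/2$, a two-step estimator attains it.
3. In the same setting with $d\ge3$, no fixed number of steps suffices for all $s$ and $t$. For $t=1$ the number required lies between $s/2$ and $4s+3$.

The reason is that a rough design can pass the effect of one component along a chain of hidden functions of the covariates. One step uncovers one link. A link that has not been reached must be found by power iteration from a random start, and at resolution $K$ each step multiplies the information about it by at most about $n/K^2$.

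Several ideas are borrowed. The information recursion is modeled on the query lower bound for principal components of Simchowitz, El Alaoui and Recht (2018). Priors that perturb two parts of a model together are due to Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Bounds on mutual information through Fisher information appear in Aras, Lee, Pananjady and Courtade (2019), and bounds on private Fisher information in Barnes, Chen and Özgür (2020). Our estimators use sketching and noisy power iteration [Halko, Martinsson and Tropp (2011), Hardt and Price (2014)] and the usual bias correction by an estimated influence function.

Section 2 describes protocols and wavelets, and Section 3 gives the estimators. The theorems are stated in Section 4 and proved in Section 5. The lemmas are proved in the Appendix.

## 2. Private protocols, wavelets and Besov balls

Fix a privacy level $\varepsilon>0$.

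**DEFINITION 1.** In an *$r$-step protocol* the individuals are divided in advance into $r$ groups. Let $T_0$ be public randomness, independent of the sample. In step $i$, each member of group $i$ independently releases one message, drawn from a kernel $Q(\cdot\mid x,y,T_{i-1})$ at its own observation $(x,y)$. The kernel may vary between individuals. It takes values in a standard Borel space and satisfies

$$Q(\cdot\mid x,y,T_{i-1})\le e^{\varepsilon}Q(\cdot\mid x',y',T_{i-1})\qquad\text{for all }(x,y),(x',y').$$

The transcript $T_i$ consists of $T_{i-1}$ and the new messages. An *$r$-step estimator* is a function of $T_r$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants $c,C$ may depend on $r$, $\varepsilon$ and the parameters of the model class. An event is *overwhelming* if its probability is $1-O(n^{-c})$ for every $c$. We write $\xi\preceq\zeta$ if, for some $C$, the event $\xi\le(\ln n)^C\zeta$ is overwhelming, uniformly over the class. We write $\xi\approx\zeta$ if also $\zeta\preceq\xi$. Polynomially many bounds with the same $C$ hold simultaneously.

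**LEMMA 2.1.** *Let $V$ be a matrix-valued function of an observation, determined by the earlier steps, with $|V|\le R$. A batch of $n'\approx n$ individuals can release private messages whose average $\hat V$, under a suitable coupling and on an overwhelming event, equals $\bar V+\varsigma\Xi$. Here $\bar V$ is the batch average of $V$, $\Xi$ has independent standard normal entries and is independent of the data, and $\varsigma=R\ln n/(\varepsilon\sqrt{n'})$. The error $\nu=\hat V-EV$ satisfies*

$$|P\nu P'|^2\preceq (R^2/n)\,|P|^2|P'|^2 \tag{2.1}$$

*for matrices $P,P'$ of polynomial size that do not depend on the batch.*

We call this operation *measuring* $V$, and we call $R^2/n$ its *noise level*. Each measurement uses its own batch, and each protocol below makes $O(\ln n)$ measurements. The radius $R$ is the bound on $|V|$ proved in Section 5, including its logarithmic factor. The statistic is always projected onto the ball of radius $R$, so privacy holds on every event. Responses are truncated at $\ln^2n$, which changes expectations by less than any power of $n$.

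Let $s_j$ be the smoothness of $g_j$, and fix an integer $M\ge\max_js_j$. For $k$ a power of two, let $\mathcal V_k$ be the piecewise polynomials of degree at most $M$ on $k$ equal cells of $[0,1]$. We use two standard facts [DeVore and Lorentz (1993)], valid for $0<s\le M$.

- If $p\ge2$ and $s>1/p$, functions in a ball of $B^s_{p,q}$ are uniformly bounded and lie within $O(k^{-s})$ of $\mathcal V_k$ in $L^2$.
- A function whose $l$th derivative is bounded by $k^l$ for $0\le l\le M+1$ has $B^s_{p,q}$ norm $O(k^s)$.

Take the wavelet basis of Alpert (1993). Level 1 is an orthonormal basis of $\mathcal V_1$ containing the constant, and level $k\ge2$ is an orthonormal basis of $\mathcal V_k\ominus\mathcal V_{k/2}$. Given resolutions $K_1,\ldots,K_d$ with maximum $K\le n$, let $\psi_j(x_j)$ list the basis functions up to level $K_j$, omitting the constant when $j\ge2$. Their concatenation $\psi(x)$ is orthonormal on $[0,1]^d$. Subvectors and submatrices are padded with zeros when necessary.

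A *block* $B$ is the set of coordinates with one covariate and one level $k_B$. It has $O(k_B)$ elements, and $|\psi_B|^2\le Ck_B$. Let $\Lambda$ be the diagonal matrix with entry $\sqrt{k_B}$ on $B$, so that $|\Lambda^{-1}\psi|\preceq1$ and $|\Lambda|\le CK$. Put

$$b=E\psi Y,\qquad G=E\psi\psi^T=D+N,\qquad N=E\Psi,\qquad \Psi=\sum_{j\ne j'}\psi_j\psi_{j'}^T .$$

Let $\theta=\int\psi g\,dx$. Under the conditions of Section 4, the eigenvalues of $G$ and $D$ lie in $[f_*,f^*]$. Moreover, for a block $B$ of covariate $j$,

$$|N|\le C,\qquad |\theta_B|\le Ck_B^{-s_j},\qquad b=G\theta+\tau,\qquad |\tau|\le C\sum_jK_j^{-s_j}. \tag{2.2}$$

The first bound is Bessel's inequality for the bivariate design densities.

Let $h$ consist of the columns of the identity matrix that belong to covariate 1, and put $H=G^{-1}h$. For a vector or matrix $Z$ define

$$[Z]=\max_j\sup_{x_j}|Z^T\psi_j(x_j)|.$$

This supremum is comparable to a maximum over $O(K)$ points, and $|\Psi Z|\le C\sqrt K\,[Z]$.

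## 3. Estimation procedures

Each procedure produces an estimate $\hat\theta_1$ of $h^T\theta$, the coefficient vector of $g_1$ plus a constant. To remove the constant we measure $\psi_1$ in step 1, obtaining $\hat\psi_1$, and set

$$\hat g_1(x_1)=(\psi_1(x_1)-\hat\psi_1)^T\hat\theta_1,$$

truncated at $\pm\ln n$. Whenever $\delta\preceq1$,

$$|\hat\theta_1-h^T\theta|^2\preceq\delta\quad\text{implies}\quad E\|\hat g_1-g_1\|_2^2\preceq\delta+K_1^{-2s_1}+K_1/n. \tag{3.1}$$

Three more quantities can be obtained in step 1.

- Measuring $\Lambda^{-1}\psi Y$ and multiplying by $\Lambda$ gives $\hat b$, with $|\hat b-b|\preceq K/\sqrt n$.
- Measuring $\Lambda^{-1}\psi\psi^T\Lambda^{-1}$ and multiplying by $\Lambda$ on both sides gives $\hat G$. We do not symmetrize it.
- On each cell of each $\mathcal V_{K_j}$, take the outer product of the normalized Legendre polynomials. The collection of these products has norm $O(K)$. Measuring it and symmetrizing estimates the form $E\,v(X_j)v'(X_j)$ cell by cell. This gives $\hat D$, with $\|\hat D-D\|\preceq K/\sqrt n$.

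Put $A=\hat D^{-1}N$. The value of a singular inverse may be set to zero.

**Procedure A (one step).** Set $\hat\theta=\hat G^{-1}\hat b$ and $\hat\theta_1=h^T\hat\theta$.

This needs $K^3$ to be smaller than $n$. To work at finer resolutions we use sketches.

**Sketched solution.** Let $S$ be a public block diagonal matrix whose block $S_B$ has $m_B$ rows and independent $\mathcal N(0,1/m_B)$ entries. Once $\hat D$ is known, measure $S\hat D^{-1}\Psi S_B^T$ for every $B$. Together these give an estimate $\hat\Gamma$ of $SAS^T$. Given an approximation $\hat u$ to $Su$, set

$$\hat\beta=(I+\hat\Gamma)^{-1}\hat u. \tag{3.2}$$

This estimates $S(I+A)^{-1}u$.

**Procedure B ($r\ge2$ steps).** The procedure rests on the identity

$$\eta=\sum_{i<r}(-A)^iu+(-A)^r\eta,\qquad\text{where }(I+A)\eta=u. \tag{3.3}$$

*Step 1.* Obtain $\hat D$ and $\hat b$, and put $u^0=u=\hat D^{-1}\hat b$. For each $B$, put $Z_B^0=S_B^T$, measure $\Psi Z_B^0$, and multiply the result by $\hat D^{-1}$ to get $Z_B^1$.

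*Step $i$, for $2\le i\le r$.* Measure $\Psi Z_B^{i-1}$ and $\Psi u^{i-2}$, and multiply by $\hat D^{-1}$ to get $Z_B^i$ and $u^{i-1}$. In step 2, also compute (3.2) with $\hat u=Su$.

The estimate is

$$\hat\theta=\sum_{i=0}^{r-1}(-1)^iu^i+(-1)^r\sum_BZ_B^r\hat\beta_B,\qquad\hat\theta_1=h^T\hat\theta .$$

**Procedure C (correction).** In step 1, run Procedure A at a common resolution $k_0$ with $K_1\le k_0\le K$. Delete the levels above $K_1$ for covariate 1 and call the result $\tilde\theta$. Using other batches, obtain an estimate $\hat H$ of $H$. In the last step, measure

$$V=\hat H^T\psi(\mathbf X)\{Y-\psi(\mathbf X)^T\tilde\theta\}$$

and set $\hat\theta_1=h^T\tilde\theta+\hat V$. There are two versions.

(C1) Take $\hat H^T=h^T\hat G^{-1}$. The whole procedure has two steps.

(C2) Obtain $\hat D$ in step 1, start from $\hat H=0$, and repeat the following pair of steps $J$ times. The whole procedure has $2J+1$ steps.

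- Measure $\psi\psi^T\hat H$, call the result $\widehat{G\hat H}$, and put $U=\hat D^{-1}(h-\widehat{G\hat H})$.
- Draw a new $S$ and measure $S\hat D^{-1}\Psi U$. Use the result as $\hat u$ in (3.2), and replace $\hat H$ by $\hat H+U-S^T\hat\beta$.

## 4. Theoretical results

The model class consists of all laws (1.1) satisfying the following conditions, with fixed constants.

**CONDITION 1.** The density $f$ of $\mathbf X$ is continuous, and $f_*\le f\le f^*$, where $0<f_*<1<f^*$.

**CONDITION 2.** The function $\sigma$ satisfies $0\le\sigma\le\sigma_0$, where $\sigma_0>0$. The error $e$ is independent of $\mathbf X$, has mean zero and variance one, and satisfies $E|e|^l\le\frac12l!H_0^{l-2}$ for $l\ge3$, where $H_0\ge1$.

**CONDITION 3.** $|\mu|\le L$ and $\|g_j\|_{B^{s_j}_{p_j,q_j}}\le L$, where $2\le p_j\le\infty$, $1\le q_j\le\infty$ and $s_j>1/p_j$.

Let $\mathcal R_r$ be the minimax value of $E\int_0^1(\hat g_1-g_1)^2$ over this class, the infimum being over all $r$-step protocols and estimators. Put

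$$s=s_1,\qquad t=\min_{j\ge2}s_j .$$

We say that $r$ steps *attain the one-dimensional rate* if $\mathcal R_r\preceq n^{-s/(s+1)}$.

**THEOREM 1.** *If $s_1=\cdots=s_d=s$, then for every fixed $r\ge1$,*

$$\mathcal R_r\approx n^{-s/(s+1)}+n^{-2rs/(2r+1)} .$$

*The least number of steps that attains the one-dimensional rate is $\lceil1/(2s)\rceil$.*

**THEOREM 2.** *If $1\le t\le s$, then*

$$\mathcal R_1\approx n^{-s/(s+1)}+n^{-2t/(2t+1)} .$$

*Thus one step attains the one-dimensional rate if and only if $s\le2t$. If $3/2\le t\le s$, then $\mathcal R_2\approx n^{-s/(s+1)}$.*

**THEOREM 3.** *Let $d\ge3$ and $1\le t\le s$, and suppose that at least two of $s_2,\ldots,s_d$ equal $t$. For every fixed $r\ge1$,*

$$\mathcal R_r\succeq n^{-s/(s+1)}+n^{-2rt/(2r+2t-1)} . \tag{4.1}$$

*The least number of steps that attains the one-dimensional rate lies between $r_*$ and $8r_*+3$, where*

$$r_*=\frac{s(2t-1)}{2(st+t-s)} .$$

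**REMARK 1.** We have $r_*>2$ exactly when $s(3-2t)>4t$. So, in the setting of Theorem 3, two steps suffice for all $s$ if and only if $t\ge3/2$. Zhang and Wong (2003) assume $s_j>d/2$, which implies $t>3/2$ when $d\ge3$. In that range, and under Conditions 1–3, two steps always suffice, and they are necessary exactly when $s>2t$.

**REMARK 2.** The lower bounds use only normal errors of known constant variance and densities that tend uniformly to one. The extra term in Theorem 2 is the *nonprivate* minimax rate for the roughest nuisance component.

**REMARK 3.** The procedures use the values of $s$ and $t$. We do not treat $p_j<2$, or protocols in which an individual speaks more than once. In Theorem 3 the exact number of steps remains open in general.

## 5. Proofs of theorems

We first state four lemmas. Throughout, $a$ is a sufficiently large constant.

**LEMMA 5.1.** *We have $[H]^2\le CK_1$. If $K^2\le n/\ln^an$, then on an overwhelming event*

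$$|A|+\|(I+A)^{-1}\|+\max_j\sup_{x_j}|\psi_j(x_j)^TA|+[\hat D^{-1}b]\le C .$$

**LEMMA 5.2.** *Let $K^3\le n/\ln^an$. Then $\|\hat G^{-1}\|\le C$ on an overwhelming event, and Procedure A satisfies*

$$|\hat\theta-\theta|^2\preceq|\tau|^2+K^2(1+|\Lambda\theta|^2)/n, \tag{5.1}$$

$$|h^T(\hat\theta-\theta)|^2\preceq|\tau|^2+(K_1^2+K)(1+|\Lambda\theta|^2)/n. \tag{5.2}$$

*For $\hat H^T=h^T\hat G^{-1}$ and any vector $\Delta$ that does not depend on the batch used for $\hat G$,*

$$|(\hat H-H)^TG\Delta|^2\preceq(K_1^2+K)|\Lambda\Delta|^2/n. \tag{5.3}$$

**LEMMA 5.3.** *Put $m_+=\sum_Bm_B$. Suppose that $\min_Bm_B\ge\ln^an$ and $m_+K\sum_Bm_Bk_B\le n/\ln^an$. Let $(I+A)\eta=u$, where the vector or matrix $u$ depends neither on $S$ nor on the batches used for $\hat\Gamma$. Then*

$$|\hat\beta-S\eta|^2\preceq|\hat u-Su|^2+\sum_B|\eta_B|^2\Big(\frac1{m_B}+\frac{m_+Kk_B}n\Big).$$

*Also, for $P,P'$ independent of $S_B$,*

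$$|PS_B^T|\preceq|P|,\qquad|P(S_B^TS_B-I)P'|\preceq|P||P'|/\sqrt{m_B}. \tag{5.4}$$

The fourth lemma concerns the prior for the lower bounds, which we now construct. By rescaling $Y$ we may take $\sigma_0=1$.

Fix $m\ge1$, and put $\rho=\ln^{-3}n$. Let $(Y,W_1,\ldots,W_m)$ be a centered normal vector with unit variances and

$$\operatorname{Cov}(Y,W_1)=\vartheta,\qquad\operatorname{Cov}(W_l,W_{l+1})=\rho,$$

all other covariances being zero. Let $\varphi$ be the standard normal density. Let $\pi_\vartheta(y,w)$ be the joint density of the vector divided by $\prod_l\varphi(w_l)$. With $\Sigma$ the covariance matrix of $W$,

$$\pi_\vartheta(y,w)=F(w)\,\frac1\sigma\,\varphi\Big(\frac{y-\vartheta\alpha^Tw}\sigma\Big),\qquad\alpha=\Sigma^{-1}(1,0,\ldots,0)^T,\qquad\sigma^2=1-\vartheta^2\alpha_1 .$$

Here $F$ does not depend on $\vartheta$, and $|\ln F(w)|\le C\rho(1+|w|^2)$. Also $|\alpha|\le2$ and $|\alpha_m|=\rho^{m-1}/\det\Sigma\ge\rho^{m-1}$.

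We now make each $W_l$ a function of one covariate. Choose a smooth $\phi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{k\in\mathbb Z}\phi(\cdot-k)^2=1$. Let $\xi_l=(\xi_{l,k})_{k=0}^K$ be independent standard normal vectors, and let $\bar\xi_{l,k}$ be $\xi_{l,k}$ truncated at $\pm\ln n$. Call $l$ a *random node* if

$$W_l(x)=\sum_{k=0}^K\bar\xi_{l,k}\,\phi(Kx_{j(l)}-k),$$

where $j(l)$ alternates between two covariates. Either all nodes are random, or nodes $1,\ldots,m-1$ are random and $W_m(x)=x_1$.

Given $\xi$, the observations have density proportional to $\pi_\vartheta(y,W(x))$. The design density is continuous and tends uniformly to one. The errors are normal, and the regression function $\vartheta\sum_l\alpha_lW_l$ is additive. If $|\vartheta|\le K^{-s_{j(l)}}/\ln^2n$ for every random node, then for large $n$ this law belongs to the model class for every $\xi$.

Fix an $r$-step protocol. Let $P_{\vartheta,\xi}$ be the law of $T_r$, and write $\lambda=n/K^2$. Define the conditional mutual information

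$$I_l^i=I(\xi_l;T_i\mid\xi_{-l}),\qquad I_0^i=I_{m+1}^i=0,$$

where $\xi_{-l}$ collects the other nodes. Note that $I_l^0=0$.

**LEMMA 5.4.** *Suppose $K\to\infty$ and $K\le n$.*

(a) *If node $l$ and its neighbors in $\{1,\ldots,m\}$ are random, then*

$$I_l^i\le C\lambda(1+I_{l-1}^{i-1}+I_{l+1}^{i-1})+C\,1_{\{l=1\}}\,n\vartheta^2/K .$$

*The first term may be omitted if $m=1$.*

(b) *If node 1 is random, then*

$$E_\xi\,\mathrm{KL}(P_{\vartheta,\xi},P_{-\vartheta,\xi})\le C(\ln n)^2(1+I_1^{r-1})\,n\vartheta^2/K .$$

(c) *If node $m$ is random, $j(m)=1$ and $I_m^r=O(K)$, then every estimator of $g_1$ has Bayes risk at least $c\vartheta^2\alpha_m^2$.*

Take $m=1$, $j(1)=1$, $K\asymp n^{1/(2s+2)}$ and $\vartheta=K^{-s}/\ln^2n$. Parts (a) and (c) give the familiar bound

$$\mathcal R_r\succeq n^{-s/(s+1)}, \tag{5.5}$$

which holds even when the other components are known to be zero.

**PROOF OF THEOREM 1.** *Lower bound.* Take $m=r+1$ random nodes, alternating between covariates 1 and 2, with $j(m)=1$. Take $K\asymp n^{r/(2r+1)}$ and $\vartheta=K^{-s}/\ln^2n$. Lemma 5.4(a) and induction on $i$ give

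$$I_l^i\le(C\lambda)^i\qquad\text{for }l>i.$$

Indeed, $l>i\ge1$ excludes the extra term, and both neighbors of $l$ exceed $i-1$. Hence $I_m^r=O(\lambda^r)=O(K)$. Lemma 5.4(c) gives $\mathcal R_r\succeq K^{-2s}$. Together with (5.5), this is the lower bound.

*Upper bound.* Let every resolution be $K$, the largest power of two with

$$K^2\max(K^{2s},K^{1/r})\le n/\ln^{4a+4}n. \tag{5.6}$$

Then $K^{-2s}$ has the asserted order. By (3.1) it suffices to prove $|\hat\theta-\theta|^2\preceq K^{-2s}$.

If $r=1$ or $s\ge1/2$, use Procedure A. Since $|\Lambda\theta|^2\preceq1+K^{1-2s}$, the claim follows from (5.1).

Now let $r\ge2$ and $s<1/2$. Use Procedure B with

$$m_B=\lceil(K/k_B)^{2s}\ln^an\rceil .$$

The conditions of Lemma 5.3 follow from (5.6). The solution $\eta=(\hat D+N)^{-1}\hat b$ in (3.3) satisfies

$$|\eta-\theta|\preceq|\tau|+K/\sqrt n\preceq K^{-s},$$

and so $|\eta_B|\preceq k_B^{-s}$. Lemma 5.3 gives

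$$|\hat\beta-S\eta|^2\preceq K^{-2s}+K^2/n\preceq K^{-2s},\qquad|\hat\beta_B|^2/m_B\preceq K^{-2s}. \tag{5.7}$$

By Lemma 5.1 and (2.1), $[u^0]\preceq1$. Inductively, the measurement defining $u^i$ has noise level $\preceq K/n$, and therefore

$$[u^i]\preceq1,\qquad|u^i-A^iu|\preceq K/\sqrt n\preceq K^{-s}.$$

It remains to compare $\sum_BZ_B^r\hat\beta_B$ with $A^r\eta$. Fix $B$ and write

$$Z_B^i=A^iS_B^T+\sum_{l=1}^iA^{i-l}\hat D^{-1}\nu_B^l, \tag{5.8}$$

where $\nu_B^l$ is the measurement error in step $l$. Put

$$\gamma=m_BK^2/n\le1,\qquad R_i^2=1+k_B\gamma^i,\qquad v_l=KR_{l-1}^2/n .$$

We claim that $[Z_B^i]\preceq R_i$. For $i=0$ this follows from (5.4). If it holds for smaller indices, then $\nu_B^l$ has noise level $\preceq v_l$ for $l\le i$. Note that

$$m_BKv_l=\gamma R_{l-1}^2\le R_l^2,\qquad m_Bv_l\le2. \tag{5.9}$$

The row vector $\psi_j^TA$ has bounded norm by Lemma 5.1, while $|\psi_j^T\hat D^{-1}|^2\le CK$. Applying (2.1) and (5.4) to (5.8) gives

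$$[Z_B^i]^2\preceq1+\sum_{l<i}m_Bv_l+m_BKv_i\preceq R_i^2,$$

which proves the claim. Moreover, by (5.6),

$$k_B\gamma^r\preceq\frac{k_B(K/k_B)^{2sr}}{(n/K^2)^r}\le\frac{\max(K,K^{2sr})}{(n/K^2)^r}\le1 .$$

Thus $R_r\preceq1$. Now

$$\sum_BZ_B^r\hat\beta_B-A^r\eta=A^r(S^TS-I)\eta+A^rS^T(\hat\beta-S\eta)+\sum_{B,l}A^{r-l}\hat D^{-1}\nu_B^l\hat\beta_B .$$

Since $|A|\le C$, the first two terms have norm $\preceq K^{-s}$ by (5.4) and (5.7). The vector $\hat\beta$ does not depend on the batches used for the $\nu_B^l$. By (2.1), a summand of the third term has squared norm $\preceq v_l|\hat\beta_B|^2$ if $l<r$, and $\preceq Kv_r|\hat\beta_B|^2$ if $l=r$. Both are $\preceq K^{-2s}$ by (5.7), (5.9) and $R_r\preceq1$. This proves the upper bound.

Finally, $2rs/(2r+1)\ge s/(s+1)$ if and only if $r\ge1/(2s)$. □

**PROOF OF THEOREM 2.** The one-step lower bound is the case $r=1$ of (4.1). The proof of that case, given below, uses only one nuisance covariate. The two-step lower bound is (5.5).

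For the upper bounds take $K_1\asymp n^{1/(2s+2)}$ and $K_2=\cdots=K_d=K$. For one step, choose $K\approx n^{1/(2t+1)}$ with $K^3\le n/\ln^an$, which is possible because $t\ge1$. Since $|\Lambda\theta|\le C$, the result follows from (5.2).

Next consider Procedure C with $k_0\asymp n^{1/(2t+2)}$. By (5.1) and (2.2), the pilot error $\Delta=\theta-\tilde\theta$ satisfies

$$|\Delta|^2\preceq k_0^{-2t},\qquad|\Lambda\Delta|^2\preceq k_0^{1-2t}. \tag{5.10}$$

In particular, $\sup_x|\psi^T\tilde\theta|\preceq1$. Suppose that $[\hat H]^2\preceq K_1$. Then the last measurement has noise level $\preceq K_1/n$ and $O(K_1)$ coordinates. Since $EV=\hat H^T(G\Delta+\tau)$, we obtain

$$|\hat\theta_1-h^T\theta|^2\preceq|(\hat H-H)^TG\Delta|^2+|\hat H^T\tau|^2+K_1^2/n. \tag{5.11}$$

For the two-step bound we may assume $t=3/2$, since only (2.2) and boundedness are used. Use (C1) with $K\approx n^{1/3}$ and $K^3\le n/\ln^an$. Applying (5.3) to the vectors $G^{-1}\psi_j(x_j)$ gives

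$$[\hat H-H]^2\preceq(K_1^2+K)K^2/n\preceq K_1 .$$

By Lemma 5.1, $[\hat H]^2\preceq K_1$, so (5.11) applies. Its first term is

$$\preceq(K_1^2+K)k_0^{-2}/n\preceq K_1^2/n,$$

by (5.3), (5.10) and $k_0\asymp n^{1/5}$. Its second term is $\preceq K_1^{-2s}+K^{-3}\preceq K_1^2/n$. □

**PROOF OF THEOREM 3.** *Lower bound.* Take $m=r+1$ and $W_m(x)=x_1$. Let nodes $1,\ldots,r$ be random, alternating between two covariates of smoothness $t$. Put

$$K\asymp n^{r/(2r+2t-1)},\qquad\vartheta=K^{-t}/\ln^2n .$$

Then $\lambda\to\infty$ and $n\vartheta^2/K=O(1)$. Lemma 5.4(a) and induction on $i$ give

$$I_l^i\le(C\lambda)^i\qquad\text{for }l+i\le r .$$

By Lemma 5.4(b),

$$E_\xi\,\mathrm{KL}(P_{\vartheta,\xi},P_{-\vartheta,\xi})\le\frac{C\,n\lambda^{r-1}}{K^{2t+1}\ln^2n}=O(\ln^{-2}n).$$

So the two signs of $\vartheta$ cannot be distinguished. Under them $g_1$ is linear with slope $\pm\vartheta\alpha_m$. The sign of $\int\hat g_1(x)(x-1/2)\,dx$ is a test between them, and when it errs the loss is at least $\vartheta^2\alpha_m^2/12$. Hence $\mathcal R_r\succeq K^{-2t}$, which with (5.5) proves (4.1).

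The second exponent in (4.1) is at least $s/(s+1)$ exactly when $r\ge r_*$.

*Upper bound.* Use (C2) with $K_1$ and $k_0$ as above, and with $K_2=\cdots=K_d=K\asymp K_1^{s/t}$. Put

$$\kappa=\Big(\frac n{K_1K^2}\Big)^{1/2},\qquad v_*=\frac{K_1^2K}n,\qquad m_B=\lceil\kappa\rceil .$$

Since $t\ge1$, we have $\kappa^2\ge cK_1$, and the conditions of Lemma 5.3 hold. Condition on $\hat D$. Suppose that, for some $v\in[v_*,1]$ and every fixed $w$,

$$|w^T(\hat H-H)|^2\preceq v|w|^2. \tag{5.12}$$

This is true initially with $v=1$. We show that one pair of steps replaces $v$ by $\max(v_*,v/\kappa)$.

By (5.12) and Lemma 5.1, $[\hat H]^2\preceq K_1+Kv$. The error $\nu$ in $\widehat{G\hat H}$ has $O(K_1)$ columns, so

$$|w^T\nu|^2\preceq\frac{K_1K(K_1+Kv)}n|w|^2=(v_*+v/\kappa^2)|w|^2 .$$

Since $U=-\hat D^{-1}\{G(\hat H-H)+\nu\}$, it follows that

$$|w^TU|^2\preceq v|w|^2,\qquad[U]^2\preceq Kv,\qquad|AU|^2\preceq v .$$

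The measurement of $S\hat D^{-1}\Psi U$ therefore has noise level $\preceq K^2v/n$, and it has $\preceq\kappa K_1$ entries. Thus $|\hat u-SAU|^2\preceq v/\kappa$. For $\eta=(I+A)^{-1}AU$, Lemma 5.3 now gives $|\hat\beta-S\eta|^2\preceq v/\kappa$. By (5.4),

$$|w^T(\eta-S^T\hat\beta)|^2\preceq(v/\kappa)|w|^2 .$$

Put $\tilde G=\hat D+N$. Since $U-\eta=(I+A)^{-1}U$, the error after the update is

$$\tilde G^{-1}(\hat D-D)(\hat H-H)-\tilde G^{-1}\nu+(\eta-S^T\hat\beta).$$

The first term satisfies (5.12) with $vK^2/n\le v/\kappa$ in place of $v$. The other two have been bounded. This proves the claim about one pair of steps.

We have

$$\kappa^2\asymp K_1^{2s+1-2s/t},\qquad1/v_*\asymp K_1^{r_*(2s+2-2s/t)},$$

and $2s+2-2s/t\le2(2s+1-2s/t)$. So after $J=\lceil4r_*\rceil$ pairs, (5.12) holds with $v=v_*$. Then $[\hat H]^2\preceq K_1+Kv_*\preceq K_1$, so (5.11) applies.

The pilot is independent of $\hat H$. The first term of (5.11) is therefore

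$$\preceq v_*k_0^{-2t}\preceq K_1^2/n,$$

because $K\preceq n^{1/2}\preceq k_0^{2t}$. The second term is $\preceq|\tau|^2\preceq K_1^2/n$. The number of steps is $2J+1\le8r_*+3$. □

## APPENDIX

**Proofs of lemmas.**

**PROOF OF LEMMA 2.1.** Put $\sigma=R\ln n/\varepsilon$. Let $L_v$ be the density of $\mathcal N(v,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$. An individual with statistic $v$ samples from the density proportional to $L_v$ clipped to $[e^{-\varepsilon/4},e^{\varepsilon/4}]$. After normalization this density lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$, so the message is private.

Under either normal law, $\ln L_v$ is normal with standard deviation at most $\varepsilon/\ln n$ and mean $O(\ln^{-2}n)$. The law of the message is therefore within $Ce^{-c\ln^2n}$ of $\mathcal N(v,\sigma^2I)$ in total variation. This gives the coupling. Hoeffding's inequality and the normal tail bound, applied to each entry of $P\nu P'$, give (2.1). □

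**PROOF OF LEMMA 5.1.** The eigenvalues of $\hat D$ and $\hat D+N$ lie in $[f_*/2,2f^*]$ on an overwhelming event. This bounds $|A|$ and $\|(I+A)^{-1}\|$.

Let $a_j$ be the true or estimated cellwise form on $\mathcal V_{K_j}$. For a bounded function $\zeta$, let $v$ in the span of $\psi_j$ solve $a_j(v,v')=\int\zeta v'$ for all $v'$ in that span. Then $\|v\|_2\le C\|\zeta\|_\infty$. For every $v'\in\mathcal V_{K_j}$,

$$a_j(v,v')=\int(\zeta+c_0)v',\qquad c_0=a_j(v,1)-\int\zeta,\qquad|c_0|\le C\|\zeta\|_\infty .$$

Take $v'=v1_E$ for a cell $E$. This gives $\|v1_E\|_2\le C\|\zeta\|_\infty K_j^{-1/2}$. By equivalence of norms on polynomials, $\|v\|_\infty\le C\|\zeta\|_\infty$.

The part of $b$ belonging to covariate $j$ has the form $\int\psi_j\zeta$ with $\|\zeta\|_\infty\le C$. The same holds for $Nw$, with $\|\zeta\|_\infty\le C|w|$, because the bivariate densities are bounded. This bounds $[\hat D^{-1}b]$, $|\psi_j^TA|$ and $|\psi_j^TD^{-1}N|$. The bound on $[H]$ follows from $H=D^{-1}h-D^{-1}NH$. □

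**PROOF OF LEMMA 5.2.** Write

$$\mathcal E=\hat G-G=\mathcal E_0+\varsigma\Lambda\Xi\Lambda,$$

where $\mathcal E_0$ is the sampling error and $\varsigma\preceq n^{-1/2}$. The bounded differences inequality gives

$$|\mathcal E_0|\preceq K/\sqrt n,\qquad|\mathcal E_0\Delta|^2\preceq K|\Lambda\Delta|^2/n .$$

Also $\|\Xi\|\preceq\sqrt K$. So $\|\mathcal E\|\le f_*/4$ on an overwhelming event. The identity

$$\hat\theta-\theta=\hat G^{-1}(\tau+\hat b-b-\mathcal E\theta) \tag{A.1}$$

and (2.1) give (5.1).

For (5.3), note that $(\hat H-H)^TG=-h^T\hat G^{-1}\mathcal E$. The contribution of $\mathcal E_0$ has been bounded. Put

$$w=\Lambda\Delta/|\Lambda\Delta|,\qquad z=\Xi w,\qquad G'=\hat G-\varsigma\Lambda zw^T\Lambda .$$

Then $z$ is standard normal and independent of $G'$. The subtracted matrix has norm $\preceq K^{3/2}/\sqrt n$, which is small. By the Sherman–Morrison formula,

$$\hat G^{-1}\Lambda z=\frac{G'^{-1}\Lambda z}{1+\varsigma w^T\Lambda G'^{-1}\Lambda z},$$

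and the denominator is at least $1/2$ on an overwhelming event. Hence

$$|h^T\hat G^{-1}\varsigma\Lambda\Xi\Lambda\Delta|\preceq|\Lambda\Delta|\,|h^TG'^{-1}\Lambda|/\sqrt n .$$

Split the coordinates into those of covariate 1 and the rest, and write $h^TG'^{-1}=(P_1,P_2)$. Then $\|P_1\|\le C$ and $P_2=-P_1G'_{12}(G'_{22})^{-1}$. Therefore

$$|P_2|^2\le C|G'_{12}|^2\preceq1+K_1^2K^2/n .$$

It follows that

$$|h^TG'^{-1}\Lambda|^2\preceq K_1^2+K+K_1^2K^3/n\preceq K_1^2+K,$$

which proves (5.3).

The last bound holds equally for $\hat G$ in place of $G'$. Multiply (A.1) by $h^T$, and use (2.1) for $\hat b-b$ and (5.3) for $\mathcal E\theta$. This gives (5.2). □

**PROOF OF LEMMA 5.3.** For fixed unit vectors $w,w'$, the variable $w^T(S_B^TS_B-I)w'$ is an average of $m_B$ independent centered subexponential variables. Bernstein's inequality, applied entry by entry, gives (5.4).

Since $A_{BB}=0$, the columns of $SA$ in block $B$ and the rows of $AS^T$ in block $B$ are independent of $S_B$. Put $\Omega=S^TS-I$ and $m_-=\min_Bm_B$. Summing (5.4) over the $O(\ln n)$ blocks gives

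$$|SA|+|AS^T|+|SAS^T|\preceq1,$$

$$|SA\Omega A|+|SA\Omega AS^T|\preceq m_-^{-1/2},\qquad|SA\Omega\eta|^2\preceq\sum_B|\eta_B|^2/m_B .$$

Let $A'=(I+A)^{-1}A=A-A(I+A)^{-1}A$. The second expression for $A'$ shows that $|SA'S^T|\preceq1$ and $|SA\Omega A'S^T|\preceq m_-^{-1/2}$. The first gives

$$(I+SAS^T)(I-SA'S^T)=I-SA\Omega A'S^T .$$

For large $a$, it follows that $\|(I+SAS^T)^{-1}\|\preceq1$.

Column block $B$ of $\nu=\hat\Gamma-SAS^T$ has noise level $\preceq Kk_B/n$, by (5.4). So (2.1) gives

$$|\nu|^2\preceq m_+K\sum_Bm_Bk_B/n,\qquad|\nu S\eta|^2\preceq m_+K\sum_Bk_B|\eta_B|^2/n .$$

For large $a$, the first bound implies $\|(I+\hat\Gamma)^{-1}\|\preceq1$. The lemma now follows from

$$(I+\hat\Gamma)(\hat\beta-S\eta)=(\hat u-Su)-\nu S\eta-SA\Omega\eta .\qquad\square$$

**PROOF OF LEMMA 5.4.** Consider an individual in step $i$. Let $\bar Q$ be its kernel evaluated at one fixed data point. Its kernel then has a density $\chi_z(x,y)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $\bar Q(dz)$. Write

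$$\langle\chi,\pi_\vartheta\rangle=\iint\chi(x,y)\,\pi_\vartheta(y,W(x))\,dx\,dy .$$

Given $\xi$ and $T_{i-1}$, the message has $\bar Q$-density $\langle\chi_z,\pi_\vartheta\rangle/\langle1,\pi_\vartheta\rangle$. The numerator and denominator are bounded above and below.

We use the following consequence of the variational formula for relative entropy. Suppose that $\Phi(\xi',\chi)$ satisfies $E_{\xi'}\exp(\Phi^2/v)\le2$ under the prior for every fixed $\chi$. Then, under any joint law with that prior as marginal,

$$E\Phi^2\le v\{\ln2+I(\xi';\chi)\}. \tag{A.2}$$

(a) The logarithmic Sobolev inequality of Gross (1975) states that $\operatorname{Ent}(F)\le\frac12E|\nabla F|^2/F$ for positive Lipschitz functions $F$ of a standard normal vector. Apply it to the likelihood of $T_i$ as a function of $\xi_l$, and integrate over $T_i$. This shows that $I_l^i$ is at most half the expected squared score for $\xi_l$. The scores of successive messages are martingale differences. Therefore

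$$I_l^i\le Cn\,\sup_\chi\sum_{k=0}^KE\Phi_k^2,\qquad\Phi_k=\frac{\partial}{\partial\xi_{l,k}}\langle\chi,\pi_\vartheta\rangle. \tag{A.3}$$

The supremum is over random functions $\chi$ with $|\chi|\le e^\varepsilon$ that are conditionally independent of $\xi$ given $T_{i-1}$. It covers both $\chi=1$ and $\chi=\chi_z$ with $z$ drawn from $\bar Q$.

Fix $\chi$ and all nodes except $\xi'=(\xi_{l-1},\xi_{l+1})$, omitting neighbors that do not exist. Up to an indicator determined by $\xi_{l,k}$,

$$\Phi_k=\iint\chi(x,y)\,\phi(Kx_{j(l)}-k)\,\frac{\partial\pi_\vartheta}{\partial w_l}(y,W(x))\,dx\,dy .$$

For all $w$,

$$\int|\partial\pi_\vartheta/\partial w_l|\,dy\le C(1+\rho|w|)e^{C\rho|w|^2}, \tag{A.4}$$

and the right side is bounded at $w=W(x)$.

We first find the mean of $\Phi_k$ over $\xi'$. Without truncation, $W_{l-1}(x)$ and $W_{l+1}(x)$ are independent standard normal variables for every $x$. Averaging $\pi_\vartheta$ over them amounts to deleting these coordinates from the normal vector. There are two cases.

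- If $l\ge2$, then after the deletion $W_l$ is independent of all remaining coordinates, including $Y$. The averaged function does not depend on $w_l$, so the averaged derivative is zero.
- If $l=1$, the averaged function depends on $w_1$ only through the $\mathcal N(\vartheta w_1,1-\vartheta^2)$ density of $y$. The averaged derivative has $L^1(dy)$ norm $O(|\vartheta|)$.

By (A.4) and the Cauchy–Schwarz inequality, truncation changes these averages by less than any power of $n$. Thus

$$|E_{\xi'}\Phi_k|\le C\,1_{\{l=1\}}|\vartheta|/K+O(n^{-2}).$$

If $m=1$ there is no $\xi'$, and $|\Phi_k|\le C|\vartheta|/K$ directly.

Next, both neighbors are attached to one covariate, different from $j(l)$. Divide its range into $K$ equal intervals. Each interval contributes $O(K^{-2})$ to $\Phi_k$ and involves only two adjacent coordinates of each neighbor. The contributions of the even intervals are independent, and so are those of the odd intervals. By Hoeffding's inequality, $\Phi_k-E_{\xi'}\Phi_k$ satisfies the hypothesis of (A.2) with $v=CK^{-3}$.

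Finally, the nodes are independent under the prior. By data processing and the chain rule, the information between $\xi'$ and $\chi$, given the other nodes, is at most $I_{l-1}^{i-1}+I_{l+1}^{i-1}$. Apply (A.2) conditionally on the other nodes and substitute in (A.3). This proves (a).

(b) The normalizing constant $\langle1,\pi_\vartheta\rangle$ does not depend on $\vartheta$. By the chain rule and the bound $\mathrm{KL}\le\chi^2$,

$$E_\xi\,\mathrm{KL}(P_{\vartheta,\xi},P_{-\vartheta,\xi})\le Cn\sup_\chi E\langle\chi,\pi_\vartheta-\pi_{-\vartheta}\rangle^2 .$$

Here $\chi$ is conditionally independent of $\xi$ given $T_{r-1}$.

We have $\int|\pi_\vartheta-\pi_{-\vartheta}|\,dy\le C|\vartheta||w|F(w)$, which is $O(|\vartheta|\ln n)$ at $w=W(x)$. The difference averages to zero over a standard normal $w_1$, because deleting $W_1$ removes the only covariance that involves $\vartheta$. Truncation again changes the average by $O(|\vartheta|n^{-2})$.

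Divide the range of covariate $j(1)$ into $K$ intervals as in (a). Hoeffding's inequality shows that (A.2) applies with $\xi'=\xi_1$ and $v=C\vartheta^2(\ln n)^2/K$. This proves (b).

(c) Give $\xi_{-m}$ to the statistician. On the interval $|Kx_1-k|\le1/4$, the function $g_1$ equals $\vartheta\alpha_m\bar\xi_{m,k}$, plus a known function, plus a constant that does not depend on $k$.

Average $\hat g_1$ over these intervals and take differences in disjoint pairs. We obtain estimates $\hat\zeta_k$ of $\bar\xi_{m,2k}-\bar\xi_{m,2k-1}$, for $1\le k\le(K-1)/2$. Their total squared error is at most

$$CK\|\hat g_1-g_1\|_2^2/(\vartheta\alpha_m)^2 .$$

The untruncated differences $\zeta_k$ are independent $\mathcal N(0,2)$ variables. Hence

$$\sum_kI(\zeta_k;T_r\mid\xi_{-m})\le I_m^r=O(K).$$

The Gaussian rate–distortion bound gives

$$E(\hat\zeta_k-\zeta_k)^2\ge2\exp\{-2I(\zeta_k;T_r\mid\xi_{-m})\}.$$

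By Jensen's inequality, the average of these errors is bounded below by a positive constant. Truncation changes each $\zeta_k$ by $o(1)$ in $L^2$, and (c) follows. □

## REFERENCES

ACHARYA, J., CANONNE, C. L., SUN, Z. and TYAGI, H. (2022). The role of interactivity in structured estimation. In *Proc. 35th Conference on Learning Theory*.

ALPERT, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24** 246–262.

ARAS, E., LEE, K.-Y., PANANJADY, A. and COURTADE, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In *Proc. IEEE International Symposium on Information Theory*.

BARNES, L. P., CHEN, W.-N. and ÖZGÜR, A. (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory* **1** 645–659.

BERRETT, T. B., GYÖRFI, L. and WALK, H. (2021). Strongly universally consistent nonparametric regression and classification with privatised data. *Electron. J. Stat.* **15** 2430–2453.

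BUTUCEA, C., DUBOIS, A., KROLL, M. and SAUMARD, A. (2020). Local differential privacy: Elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* **26** 1727–1764.

BUTUCEA, C., ROHDE, A. and STEINBERGER, L. (2023). Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Ann. Statist.* **51** 464–486.

CAI, T. T., CHAKRABORTY, A. and VUURSTEEN, L. (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

DUCHI, J. C., JORDAN, M. I. and WAINWRIGHT, M. J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* **113** 182–201.

FAN, J. and ZHANG, W. (1999). Statistical estimation in varying coefficient models. *Ann. Statist.* **27** 1491–1518.

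GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.

GYÖRFI, L. and KROLL, M. (2022). On rate optimal private regression under local differential privacy. Preprint.

HALKO, N., MARTINSSON, P. G. and TROPP, J. A. (2011). Finding structure with randomness. *SIAM Rev.* **53** 217–288.

HARDT, M. and PRICE, E. (2014). The noisy power method: A meta algorithm with applications. In *Advances in Neural Information Processing Systems* **27**.

HOROWITZ, J., KLEMELÄ, J. and MAMMEN, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

JOSEPH, M., MAO, J. and ROTH, A. (2020). Exponential separations in local differential privacy. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

KASIVISWANATHAN, S. P., LEE, H. K., NISSIM, K., RASKHODNIKOVA, S. and SMITH, A. (2011). What can we learn privately? *SIAM J. Comput.* **40** 793–826.

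ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

SIMCHOWITZ, M., EL ALAOUI, A. and RECHT, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. 50th ACM Symposium on Theory of Computing*.

SMITH, A., THAKURTA, A. and UPADHYAY, J. (2017). Is interaction necessary for distributed private learning? In *Proc. IEEE Symposium on Security and Privacy*.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

VAN DE GEER, S. and MURO, A. (2015). Penalized least squares estimation in the additive model with different smoothness for the components. *J. Statist. Plann. Inference* **162** 43–61.

WAHL, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

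ZHANG, S. and WONG, M.-Y. (2003). Wavelet threshold estimation for additive regression models. *Ann. Statist.* **31** 152–173.
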